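# Deciding Sublanguage Learnability for Automatic Families

Claude

*Autonomous unpublished manuscript*

**Abstract**

Jain and Kinber defined twenty-four criteria for learning a language when only a part of it is presented. For each criterion we determine whether learnability of an *automatic* family can be decided from the finite automata that describe it. The sixteen criteria of types **Sub** and **WSub** are decidable, and for them a computable learner exists whenever any learner does. For deterministic automata, three of them are decidable in polynomial time. These include the criterion recently studied as identification from partial enumeration. The eight criteria of type **MWSub** are $\Pi^1_1$-complete for computable learners, even for families with no chain of three languages. For the four of these that concern only infinite sublanguages, no single hyperarithmetic oracle suffices for all learnable automatic families. Learnability from sublanguages of positive upper density is also undecidable.

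## 1 Introduction

In Gold's model [Gol67], every word of the target language eventually reaches the learner. Jain and Kinber [JK08] dropped this assumption. Their learner sees a subset $S$ of a language in a class $\mathcal L$, and its conjectures must eventually cover $S$ without being too large. They gave three meanings to "not too large":

(1) the conjectures eventually lie in each member of $\mathcal L$ that contains $S$ (**Sub**);

(2) they lie in some member of $\mathcal L$, and complete texts are still identified (**WSub**);

(3) they lie in a member that is minimal among those containing $S$ (**MWSub**).

Each model has eight variants. One may consider all sublanguages or only the infinite ones, require syntactic convergence or not, and require conjectures from $\mathcal L$ or not. Jain and Kinber separated the models and characterized three of the criteria for indexed families. They asked for further, preferably structural, characterizations, and proposed a study of dense sublanguages.

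The strongest answer to such a question is an algorithm that inspects a class and either builds a learner or reports that there is none. This is too much to ask for arbitrary indexed families, even in Gold's model. A standard setting in which it can be asked is that of *automatic families*, where a finite automaton reads an index and a word in parallel and decides membership. For these families, Angluin's tell-tale condition [Ang80] characterizes learnability from complete texts [JLS12]. The condition is first-order, and hence decidable. This argument does not extend to partial data, since the learner must now succeed on uncountably many subsets.

We settle the decision problem on automatic families for all twenty-four criteria.

| Criteria | Is there a computable learner? | Do noncomputable learners help? |
|---|---|---|
| **AllSubEx**, **AllSubBc**, **InfSubBc** (Theorems 8, 9) | decidable in polynomial time from deterministic automata | no |
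| the other five **Sub** criteria (Theorems 10, 11) | decidable | no |
| the eight **WSub** criteria (Theorem 12, Proposition 13) | decidable, PSPACE-hard | no |
| the four **AllMWSub** criteria (Theorem 15, Proposition 17) | $\Pi^1_1$-complete | no |
| the four **InfMWSub** criteria (Theorems 15, 16) | $\Pi^1_1$-complete | yes, beyond any fixed hyperarithmetic oracle |

Learnability from complete texts is PSPACE-hard on the same inputs (Proposition 13). So, unless P = PSPACE, the first row is easier to test than Gold's own criterion. In contrast, asking for minimal extensions takes finite automata out of the arithmetical hierarchy. For comparison, **TxtEx**- and **TxtBc**-learnability are arithmetical even for uniformly r.e. families [Ber13]. We also prove undecidability for dense sublanguages, where dense means of positive upper density (Theorem 18).

The positive results rest on Theorem 7. If a certain simple learner fails on one text, that failure can be pumped into an infinitely branching tree which defeats every learner. Whether this happens is determined by a pattern on a bounded number of states of the automaton.

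Learning minimal or least extensions within a class goes back to Mukouchi [Muk94] and to Kobayashi and Yokomori [KY95, KY97]. Theorem 8 adapts the known role of finite elasticity [Wri89, MSW91, KY97] in that setting. Kleinberg and Wei [KW25] study **InfSubBc**, without computability requirements, under the name of identification from partial enumeration. They give a topological characterization that quantifies over all infinite sublanguages. We do not use it, but like them we use finite intersections as conjectures.

Combs of words and Ramsey arguments have been used to detect infinite cliques in automatic graphs [Rub08, KL10, BGLZ22]. Section 3 builds on that technique. What it adds is a second pumping, inside each stage, which turns a sequence into a tree. Section 5 uses recurring computations in the manner of Harel [Har86]. A $\Pi^1_1$-completeness result for a different learning problem, on Borel equivalence relations, appears in [RSS24].

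## 2 Notation and Preliminaries

Recursion theoretic notation follows [Rog67]. $N$ is the set of natural numbers, and words over a finite alphabet $\Sigma$ are identified with numbers. $W_i$ is the r.e. set with grammar $i$.

A *text* $T$ is an infinite sequence of words and pauses $\#$. Its initial segment of length $n$ is $T[n]$. When a text is under discussion, $S$ denotes the set of words in it and $F_n$ the set of words in $T[n]$. A *learner* $\mathbf M$ is any function from finite sequences to $N\cup\{?\}$. A *machine* is a computable learner. We call $W_{\mathbf M(T[n])}$ the $n$-th *conjecture*.

$\mathbf M$ **TxtBc**-identifies $\mathcal L$ if, on each text with $S\in\mathcal L$, almost all conjectures equal $S$. For **TxtEx**, the grammars must also converge.

A *sublanguage* of $\mathcal L$ is a subset of a member of $\mathcal L$. Let $\mathrm{cl}(S)$ be the intersection of all members containing $S$, or $\Sigma^*$ if there is none. A member $L\supseteq S$ is *minimal for* $S$ if no member $L'$ satisfies $S\subseteq L'\subset L$. A *tell-tale* of $L$ is a finite set for which $L$ is minimal.

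**Definition 1** [JK08] Each of the following conditions is required on every text for a sublanguage $S$ of $\mathcal L$.

(a) **AllSubBc**: for each $L\in\mathcal L$ containing $S$, almost all conjectures $H$ satisfy $S\subseteq H\subseteq L$.

(b) **AllWSubBc**: almost all conjectures $H$ satisfy $S\subseteq H\subseteq L$ for some $L\in\mathcal L$. In addition, the learner **TxtBc**-identifies $\mathcal L$.

(c) **AllMWSubBc**: almost all conjectures $H$ satisfy $S\subseteq H\subseteq L$ for some $L$ that is minimal for $S$.

With **Inf** in place of **All**, only infinite $S$ are considered, but the additional requirement in (b) is kept. With **Ex** in place of **Bc**, the grammars must converge on all the texts concerned. The prefix **Res** requires almost all conjectures to be members of $\mathcal L$.

In each model, the variant with **Res**, **All** and **Ex** implies all the others. The variant with **Inf** and **Bc**, without **Res**, is implied by all the others.

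We identify a word $w$ with the infinite sequence $w\square\square\cdots$, where $\square\notin\Sigma$ is a blank. The factor of $w$ in positions $m,\dots,n-1$ is $w[m,n)$. A relation on words is *automatic* if a finite automaton that reads its arguments in parallel recognizes it.

**Definition 2** An *automatic family* is a class $\mathcal L=\{L_e\mid e\in I\}$ such that $I$ is a nonempty regular set and $\{(e,x)\mid e\in I,\ x\in L_e\}$ is automatic. As input to an algorithm, it is given by deterministic automata for $I$ and for this relation.

We use the following known facts.

**Lemma 3** (a) [Büc62, KN95] A relation that is first-order definable from automatic relations is automatic, and an automaton for it can be computed. The same holds for $\omega$-regular relations. In both cases, first-order sentences are decidable.

(b) [BKR08] It is decidable whether an $\omega$-regular equivalence relation on an $\omega$-regular set has countably many classes. If it does, some $\omega$-regular set contains exactly one element of each class.

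By (a), if $R$ is regular, then $\mathrm{cl}(R)$ is effectively regular, and it is decidable whether $L_e$ is minimal for $R$. A countable $\omega$-regular set consists of ultimately periodic sequences. So in the countable case of (b), every class has an ultimately periodic member.

## 3 Ladders, Traps and Patterns

Fix automatic binary relations $E$ and $G$. In the first applications, both are membership.

Take one complete deterministic automaton over $(\Sigma\cup\{\square\})^2$, with a set $Q$ of reachable states. Give it accepting sets $Q_E,Q_G,Q_{\bar E}$ for $E$, for $G$, and for the complement of $E$. We arrange that all three reject an input in which a letter follows a blank in the same argument. We also arrange that appending $(\square,\square)$ never affects acceptance. Such an automaton is obtained in polynomial time from deterministic automata for $E$ and $G$.

Using Ramsey's theorem, compute $c$ such that every colouring of the pairs from $\{0,\dots,c\}$ with $|Q|^{10|Q|}$ colours has a homogeneous set of size four. A *comb above* $\ell$ is a set $\{x_0,\dots,x_c\}$ of words such that $\ell<|x_0|<\dots<|x_c|$ and, for $i<c$, the word $x_{i+1}$ agrees with $x_c$ on $[0,|x_i|)$. We call $x_c$ its *spine*.

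A *code* is a triple $w=(\gamma,\eta,P)$, where $\gamma,\eta\in\Sigma^\omega$ and $P=\{0=m_0<m_1<\cdots\}$ is given by its characteristic sequence. Put

$$C(w)=\{\gamma[0,m_i)\,\eta[m_i,m_{i+1})\mid i\in N\}.$$

The relation $x\in C(w)$ is $\omega$-regular.

**Lemma 4** *Every infinite set of words contains some $C(w)$, and contains a comb above every $\ell$.*

Proof. By König's lemma, there is a $\gamma$ such that each prefix of $\gamma$ begins infinitely many words of the set. Given $m_i$, choose a word of the set that properly extends $\gamma[0,m_i)$, and let $m_{i+1}$ be its length. The chosen words form a set $C(w)$. Any $c+1$ consecutive ones that are longer than $\ell$ form a comb above $\ell$. ∎

A ladder, defined next, will record the failure of one particular learner. A trap will be a strategy against all learners.

**Definition 5** (a) A *ladder* consists of a word $k$ and triples $(e_j,X_j,y_j)$, for $j\in N$, such that:

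- $X_j$ is a comb above $|e_j|$, $G(e_j,x)$ holds for all $x\in X_j$, and $E(e_j,y_j)$ fails;
- $E(k,z)$ and $E(e_l,z)$ hold whenever $z\in X_j\cup\{y_j\}$ and $j<l$.

(b) A *trap* consists of a word $k$ and words $e_s,x_{s,n},y_{s,n}$, for $s\in N^*$ and $n\in N$, such that:

- $|x_{s,n}|<|x_{s,n+1}|$, $G(e_s,x_{s,n})$ holds, and $E(e_s,y_{s,n})$ fails;
- $E(k,z)$ and $E(e_t,z)$ hold whenever $z\in\{x_{s,0},\dots,x_{s,n},y_{s,n}\}$ and the sequence $t$ begins with $sn$.

We now describe the corresponding finite object. For given lengths $\ell_1,\ell_2,\ell_3$, a *track* is a triple $u=(u_1,u_2,u_3)$ of strings over $\Sigma\cup\{\square\}$ with these lengths. The blank track is $o$. Put $u(n)=u_1u_2^{n+1}u_3$. For $s=n_1\cdots n_j$, put $u(s)=u(n_1)\cdots u(n_j)$.

Write $q\xrightarrow{u,v}q'$ if there is a state $p$ such that:

- $(u_1,v_1)$ leads from $q$ to $p$, and $(u_2,v_2)$ fixes $p$;
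- $(u_3,v_3)$ leads from $p$ to $q'$.

In this case $(u(n),v(n))$ leads from $q$ to $q'$ for every $n$.

Given a track $b$ and a string $h$ of length $\ell_2$, write $q\overset{u}{\Rightarrow}q'$ if there are states $p,p'$ such that:

- $(u_1,b_1)$ leads from $q$ to $p$, and $(u_2,b_2)$ fixes $p$;
- $(u_2,h)$ leads from $p$ to $p'$, and $(u_2,o_2)$ fixes $p'$;
- $(u_3,o_3)$ leads from $p'$ to $q'$.

In this case $(u(n),b_1b_2^ih)$, with the second string padded by blanks, leads from $q$ to $q'$ whenever $i\le n$.

An arrow to a set of states means an arrow to one of its members.

**Definition 6** A *pattern* consists of strings $k_0,a_0,g_0,f_0$ of equal length, tracks $a,g,f,d,b,r$ with common lengths $\ell_1,\ell_2,\ell_3$, and a string $h$ of length $\ell_2$. The strings $d_2,d_3$ are blank, and $h$ begins with a letter of $\Sigma$.

Let $p_1,p_2,p_3,p_4$ be the states reached from the start state on $(a_0,g_0)$, $(a_0,f_0)$, $(k_0,g_0)$, $(k_0,f_0)$. We require:

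(P1) $p_1\xrightarrow{a,g}p_1$, $\ p_2\xrightarrow{a,f}p_2$, $\ p_3\xrightarrow{o,g}p_3$, $\ p_4\xrightarrow{o,f}p_4$.

(P2) $p_1\overset{d}{\Rightarrow}Q_G$, $\ p_2\xrightarrow{d,r}Q_{\bar E}$, $\ p_3\overset{o}{\Rightarrow}Q_E$, $\ p_4\xrightarrow{o,r}Q_E$.

(P3) There are states $q_1,q_2$ with $p_1\overset{a}{\Rightarrow}q_1$ and $p_2\xrightarrow{a,r}q_2$, such that $q_i\xrightarrow{a,o}q_i$ and $q_i\xrightarrow{d,o}Q_E$ for $i=1,2$.

**Theorem 7** *For automatic $E$ and $G$, a ladder exists iff a pattern exists iff a trap exists. This is decidable in polynomial time from deterministic automata for $E$ and $G$.*

Proof. *From a trap to a ladder.* Let $s_0$ be the empty sequence. Given $s_j$, use Lemma 4 to choose $n$ such that $\{x_{s_j,0},\dots,x_{s_j,n}\}$ contains a comb $X_j$ above $|e_{s_j}|$. Take the triple $(e_{s_j},X_j,y_{s_j,n})$, and let $s_{j+1}=s_jn$.

*From a pattern to a trap.* Define

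$$k=k_0,\qquad e_s=a_0\,a(s)\,d_1,\qquad x_{s,n}=g_0\,g(s)\,b_1b_2^nh,\qquad y_{s,n}=f_0\,f(s)\,r(n).$$

By (P1), the automaton is still in the appropriate state $p_i$ after the blocks belonging to $s$. The four arrows of (P2) then give $G(e_s,x_{s,n})$, the failure of $E(e_s,y_{s,n})$, $E(k,x_{s,n})$, and $E(k,y_{s,n})$.

In particular, each of these strings occurs in an accepted pair. So each is a word followed by blanks. Since $h$ begins with a letter and $|h|=|b_2|$, the length of $x_{s,n}$ increases with $n$.

Now let $t=sns'$, so that $e_t=a_0a(s)a(n)a(s')d_1$. For $i\le n$, the run on $(e_t,x_{s,i})$ is in $q_1$ after the block $a(n)$. The run on $(e_t,y_{s,n})$ is in $q_2$ at that point. By (P3), each run returns to its state after every block of $a(s')$, and ends in $Q_E$.

*From a ladder to a pattern.* Every infinite subsequence of a ladder is a ladder. The $e_j$ are distinct, because $y_j$ distinguishes $e_j$ from all later ones. Hence $|e_j|\to\infty$.

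Let $\beta_j$ be the spine of $X_j$. By compactness, we may assume that $e_j,\beta_j,y_j$ converge, position by position, to sequences $\alpha,\gamma,\varphi$. Passing to a further subsequence, we obtain numbers $|k|\le m_0<m_1<\cdots$ such that:

(1) $e_j,\beta_j,y_j$ agree with $\alpha,\gamma,\varphi$, respectively, on $[0,m_j)$. Also $m_j\le|e_j|$, and $e_j$, $y_j$ and all words of $X_j$ have length at most $m_{j+1}$.

Property (1) survives thinning if each $m_j$ is kept with its triple. By Ramsey's theorem and the pigeonhole principle, we may therefore also assume the following.

(2) The states reached at position $m_j$ on $(\alpha,\gamma)$, $(\alpha,\varphi)$, $(k,\gamma)$, $(k,\varphi)$ do not depend on $j$.

(3) The map $\theta:Q\to Q$ induced by $(\alpha,\square^\omega)$ on $[m_j,m_l)$ is the same for all $j<l$. Hence $\theta\circ\theta=\theta$.

(4) The set $Z$ of states from which $e_j[m_j,|e_j|)$, paired with blanks, leads into $Q_E$ does not depend on $j$.

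We next choose cuts inside the comb $X_0$. Consider the ten pairs in

$$\{\alpha,\square^\omega\}\times\{\gamma,\varphi,\beta_0,y_0,\square^\omega\}.$$

Colour two lengths $\lambda<\lambda'$ of words in $X_0$ by the ten maps $Q\to Q$ that these pairs induce on $[\lambda,\lambda')$. By the choice of $c$, there are homogeneous lengths $\lambda_0<\lambda_1<\lambda_2<\lambda_3$. Each of the ten maps in their common colour is idempotent. Note that $m_0\le|e_0|<\lambda_0$ and $\lambda_3\le m_1$.

Let $x$ be the shortest word of $X_0$ that is longer than $\lambda_1$. It agrees with $\beta_0$ on $[0,\lambda_1)$, and $|x|\le\lambda_2$.

Let $k_0,a_0,g_0,f_0$ be the factors of $k,\alpha,\gamma,\varphi$ on $[0,m_0)$. Let $a,g,f,d,b,r$ be the tracks cut from $\alpha,\gamma,\varphi,e_0,\beta_0,y_0$ by the intervals

$$[m_0,\lambda_1),\qquad[\lambda_1,\lambda_3),\qquad[\lambda_3,m_2).$$

Put $h=x[\lambda_1,\lambda_3)$. Then $d_2,d_3$ are blank, and $h$ begins with a letter.

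We first check that the intermediate states of the arrows are fixed as required. From position $\lambda_0$ on, $e_0$ is blank. So each pair of tracks that occurs in an arrow coincides there with one of the ten pairs. Let $\tau$ be the idempotent map of that pair. The state $p$ at position $\lambda_1$ lies in the image of $\tau$, since $[\lambda_0,\lambda_1)$ has just been read. The interval $[\lambda_1,\lambda_3)$ also induces $\tau$, and hence fixes $p$. Similarly, $x$ is blank on $[\lambda_2,\lambda_3)$. So the state $p'$ of a double arrow lies in the image of the idempotent map of $(u_2,o_2)$, and is fixed by it.

It remains to check where the arrows end. Condition (P1) follows from (2). For (P2), use (1) and the runs on $(e_0,x)$, $(e_0,y_0)$, $(k,x)$ and $(k,y_0)$.

For (P3), let $q_1,q_2$ be the states at position $m_2$ on $(\alpha,x)$ and $(\alpha,y_0)$. Both $x$ and $y_0$ end by position $m_1$. So $q_1,q_2$ lie in the image of $\theta$, and (3) gives $q_i\xrightarrow{a,o}q_i$. Finally, $E(e_2,x)$ and $E(e_2,y_0)$ hold, and $e_2$ agrees with $\alpha$ below $m_2$. Thus $q_1,q_2\in Z$, and (4) gives $q_i\xrightarrow{d,o}Q_E$.

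*The algorithm.* Definition 6 mentions a fixed number of states, including the intermediate and final states of the arrows. Try all choices for them. Once they are chosen, the conditions on the strings with subscripts $0,1,2,3$ are independent of one another, where $h$ is grouped with subscript $2$. Each group asks for strings of a common length that drive a fixed number of copies of the automaton between prescribed states. This is a reachability problem in a fixed power of the automaton. For subscript $2$, the path must be nonempty and its first step must give $h$ a letter. ∎

## 4 Some Decidable Characterizations

Throughout this section, $\mathcal L=\{L_e\mid e\in I\}$ is an automatic family, and $\diamond$ is a new letter. All the machines below can be constructed from the automata for $\mathcal L$.

We begin with arbitrary sublanguages. An *elastic sequence* consists of indices $k,e_0,e_1,\dots$ and words $y_j\in L_k-L_{e_j}$ such that $y_j\in L_{e_l}$ for $j<l$. This is infinite elasticity within one member of the class.

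**Theorem 8** *For an automatic family, the following are equivalent and decidable in polynomial time:*

*(a) some learner **AllSubBc**-identifies it;*

*(b) it has no elastic sequence;*

*(c) some machine **AllSubEx**-identifies it.*

Proof. Suppose (a) holds and there is an elastic sequence. After $y_0,\dots,y_{j-1}$, present pauses until the conjecture is contained in $L_{e_j}$, and then present $y_j$. This gives a text for a subset of $L_k$ that infinitely many conjectures fail to cover. So (a) implies (b).

Assume (b), and output a canonical grammar for the regular set $\mathrm{cl}(F_n)$. If these sets increased infinitely often on a text for a sublanguage, the words causing the increases would give an elastic sequence. So they stabilize, necessarily at $\mathrm{cl}(S)$. This proves (c), and (c) implies (a).

Let $E$ and $G$ both be membership in the family $\{L_e\cup\diamond^+\mid e\in I\}$. A ladder gives an elastic sequence by discarding the combs. An elastic sequence gives a ladder by choosing the combs in $\diamond^+$. Theorem 7 now decides (b). ∎

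When the input is promised to be infinite, an adversary can no longer wait by pausing. It must supply new words while keeping open a way to refute the learner. Traps describe exactly when it can do this.

**Theorem 9** *For an automatic family, let $E$ and $G$ both be membership. The following are equivalent and decidable in polynomial time:*

*(a) some learner **InfSubBc**-identifies the family;*

*(b) there is no trap;*

*(c) some machine **InfSubBc**-identifies the family.*

Proof. Suppose (a) holds and there is a trap. We build a text in rounds, starting with the empty sequence $s$. At the start of each round, all data so far lie in $L_{e_s}$.

Present $x_{s,0},x_{s,1},\dots$. If continued forever, this would give a text for an infinite subset of $L_{e_s}$. So after some $x_{s,n}$ the conjecture is contained in $L_{e_s}$. Present $y_{s,n}$, and replace $s$ by $sn$. The resulting text has infinite content $S\subseteq L_k$, and each round contains a conjecture that does not cover $S$. Thus (a) implies (b).

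Assume (b). By Theorem 7, there is no ladder. Call $e\in I$ *active* at step $n$ if $F_n\subseteq L_e$ and $F_n$ contains a comb above $|e|$. There are finitely many active indices, and they can be computed. The machine outputs a grammar for

$$H_n=\bigcap\{L_e\mid e\text{ is active at step }n\},$$

where the empty intersection is $\Sigma^*$.

Let $S\subseteq L_k$ be infinite. By Lemma 4, $k$ is active at almost all steps. So $H_n\subseteq L_k$ for almost all $n$.

Suppose that at infinitely many steps some active $e$ has $S\not\subseteq L_e$. Choose such steps $n_0<n_1<\cdots$, with indices $e_j$, combs $X_j\subseteq F_{n_j}$ above $|e_j|$, and words $y_j\in S-L_{e_j}$. Take each $n_{j+1}$ so large that $y_j\in F_{n_{j+1}}$. This is a ladder, a contradiction. Hence

$$\mathrm{cl}(S)\subseteq H_n\quad\text{for almost all }n.\tag{$*$}$$

This proves (c), and (c) implies (a). Theorem 7 gives the algorithm. ∎

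Syntactic convergence needs one more condition. Let $\Omega$ be the set of codes $w$ for which $C(w)$ is a sublanguage. For $w,w'\in\Omega$, write $w\approx w'$ if $\mathrm{cl}(C(w))=\mathrm{cl}(C(w'))$. Both $\Omega$ and $\approx$ are $\omega$-regular, by Lemma 3(a).

**Theorem 10** *For an automatic family, the following are equivalent and decidable:*

*(a) some learner **InfSubEx**-identifies it;*

*(b) membership has no trap, and $\approx$ has countably many classes;*

*(c) some machine **InfSubEx**-identifies it.*

Proof. Assume (a). There is no trap, by Theorem 9. The final conjecture $H$ on a text for $C(w)$, with $w\in\Omega$, satisfies $\mathrm{cl}(H)=\mathrm{cl}(C(w))$. There are only countably many grammars, so (b) holds.

Assume (b), and let $S$ be an infinite sublanguage. Choose $C(w)\subseteq S$. We claim that

$$\mathrm{cl}(S)=\mathrm{cl}(C(w)\cup F)\quad\text{for some finite }F\subseteq S.\tag{$**$}$$

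Otherwise we can successively choose $e_j$ and $y_j\in S-L_{e_j}$ with $L_{e_j}\supseteq C(w)\cup\{y_0,\dots,y_{j-1}\}$. Together with combs from $C(w)$, these form a ladder, contrary to Theorem 7.

By Lemma 3(b), $w\approx w'$ for some ultimately periodic $w'$. The set $C(w')$ is regular, by Lemma 3(a). Therefore $\mathrm{cl}(S)=\mathrm{cl}(C(w')\cup F)$ is regular.

Enumerate all pairs $(R,m)$, where $R$ is a regular set given by an automaton and $m\in N$. With $H_l$ as in Theorem 9, the machine finds at step $n$ the first pair such that

$$F_n\subseteq R,\qquad R\subseteq H_l\ \text{ for all }l\text{ with }m\le l\le n.$$

It outputs a canonical grammar for $R$. The pair $(\Sigma^*,n+1)$ always qualifies, so the search ends.

A pair that fails once fails forever. By $(*)$, some pair $(\mathrm{cl}(S),m)$ never fails. So the machine converges to the first pair that never fails. Its set $R$ contains $S$ and lies in almost all $H_l$. Hence it lies in every member containing $S$.

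This proves (c), and (c) implies (a). Condition (b) is decidable by Theorem 7 and Lemma 3(b). ∎

Neither part of (b) can be omitted. First, take $\{0,1\}^*$ together with, for each binary word $u$, the set of prefixes of $u0^\omega$. This family is in **TxtEx**, and its infinite sublanguages have countably many closures. It has a trap: follow zeros until the learner commits to them, and then present a one.

Second, let $L_u$ be the set of binary words comparable with $u$ in the prefix order. While the data form a chain, a machine can conjecture $L_u$ for the longest word $u$ seen. Once two incomparable words appear, only finitely many members remain consistent, and it can conjecture $\mathrm{cl}(F_n)$. So this family is in **InfSubBc**. Different infinite branches have different closures, so it is not in **InfSubEx**.

We next require the conjectures to belong to the class.

**Theorem 11** *For an automatic family and each criterion below, the following are equivalent: a successful learner exists; a successful machine exists; the family is learnable without **Res** and satisfies the stated condition. In all four cases this is decidable.*

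*(a) **ResAllSubBc**: $L\cap L'\in\mathcal L$ for all $L,L'\in\mathcal L$.*

*(b) **ResInfSubBc**: $L\cap L'\in\mathcal L$ for all $L,L'\in\mathcal L$ with $L\cap L'$ infinite.*

*(c) **ResAllSubEx**: $\mathrm{cl}(S)\in\mathcal L$ for every sublanguage $S$.*

*(d) **ResInfSubEx**: $\mathrm{cl}(S)\in\mathcal L$ for every infinite sublanguage $S$.*

Proof. *Necessity.* In (a) and (b), almost all conjectures on a text for $L\cap L'$ must equal this set. In (c) and (d), a member of $\mathcal L$ lying between $S$ and $\mathrm{cl}(S)$ must equal $\mathrm{cl}(S)$.

*Sufficiency.* In (a), output the intersection of all $L_e\supseteq F_n$ with $|e|\le n$. This succeeds because $\mathrm{cl}(F_n)$ is eventually $\mathrm{cl}(S)$. In (b), use the machine of Theorem 9. Its conjectures are eventually infinite sets that are intersections of finitely many members. In (c), use the machine of Theorem 8. In (d), use the machine of Theorem 10, but output $\mathrm{cl}(R)$ in place of $R$.

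*Decidability.* First test learnability without **Res**. Conditions (a) and (b) are first-order, since infiniteness can be expressed by comparing lengths.

In (c), every $\mathrm{cl}(S)$ is now the closure of a finite subset of $S$. By induction on its size, the condition is equivalent to two first-order statements: $\mathrm{cl}(\emptyset)\in\mathcal L$, and $\mathrm{cl}(L\cup\{x\})\in\mathcal L$ whenever $L\in\mathcal L$ and $L\cup\{x\}$ is a sublanguage.

In (d), use $(**)$ in the same way. The first statement becomes $\mathrm{cl}(C(w))\in\mathcal L$ for all $w\in\Omega$, and the second is restricted to infinite $L$. Lemma 3(a) decides all these statements. ∎

For the weak model we apply Theorem 7 to different relations. For $z\in\Sigma^*$, let $P(z)=\{z\}$. For $z=d\diamond^j$, with $d\in I$ and $j\ge1$, let $P(z)=\{x\in L_d\mid |x|\le|z|\}$. Define

$$E(e,z)\iff e\in I,\ P(z)\text{ is defined, and }P(z)\subseteq L_e,$$

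$$G(e,z)\iff e\in I\text{ and }z\in e\diamond^+.$$

These relations are automatic. Below, $c$ is the constant that Section 3 assigns to them.

**Theorem 12** *For an automatic family, the following are equivalent and decidable:*

*(a) some learner **InfWSubBc**-identifies it;*

*(b) the relations $E,G$ just defined have no trap;*

*(c) some machine **ResAllWSubEx**-identifies it.*

*Thus all eight **WSub** criteria coincide on automatic families.*

Proof. Suppose (a) holds and there is a trap. Each $x_{s,n}$ lies in $e_s\diamond^+$. So the sets $P(x_{s,n})$ increase with $n$ and have union $L_{e_s}$. In particular, $L_{e_s}\subseteq L_k$.

We again work in rounds, with all data so far in $L_{e_s}$. Continue with a text for $L_{e_s}$ until the conjecture equals $L_{e_s}$. Choose $n$ such that the data lie in $P(x_{s,n})$. Present the elements of $P(y_{s,n})$, and replace $s$ by $sn$.

Each round adds a word outside $L_{e_s}$, and this word is new. So the content is an infinite subset of $L_k$ that infinitely many conjectures fail to cover. Thus (a) implies (b).

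Assume (b). Then there are no indices $k,e_j$ and words $y_j$ such that

$$L_{e_j}\subseteq L_k,\qquad y_j\in L_k-L_{e_j},\qquad P(e_j\diamond^{c+1})\cup\{y_j\}\subseteq L_{e_l}\ \text{ for }j<l.\tag{$\dagger$}$$

Indeed, with $X_j=\{e_j\diamond,\dots,e_j\diamond^{c+1}\}$ they would form a ladder.

It follows that each $L_k$ has a tell-tale. Otherwise every finite subset of $L_k$ would lie in a member properly contained in $L_k$, and we could construct $(\dagger)$ step by step. So for each $e$ we can compute a tell-tale $D_e$ of $L_e$ that contains $P(e\diamond^{c+1})$.

Order the indices by length and then lexicographically. On a text for a sublanguage, let $k_n$ be the least index with $F_n\subseteq L_{k_n}$. A *candidate* at step $n$ is an index $e$ with $|e|\le n$ and

$$D_e\subseteq F_n\subseteq L_e\subseteq L_{k_n}.$$

The machine outputs a canonical grammar for the language of the least candidate. If there is no candidate, it outputs one for $L_{k_n}$. The indices $k_n$ converge to some $k$ with $S\subseteq L_k$.

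*Case 1: some $e$ satisfies $D_e\subseteq S\subseteq L_e\subseteq L_k$.* The machine converges to the least such $e$. This case always applies when $S\in\mathcal L$. Then $L_e=S$, because $D_e$ is a tell-tale.

*Case 2: there is no such $e$.* Once $k_n=k$, the language of every candidate omits a word of $S$. If candidates appeared infinitely often, we could choose each one after the word refuting the previous one had arrived. This would give $(\dagger)$. So the machine converges to $L_k$.

This proves (c), and (c) implies (a). Theorem 7 decides (b). ∎

A polynomial algorithm is unlikely for the weak model, and equally unlikely for complete texts.

**Proposition 13** *For automatic families, learnability is PSPACE-hard under **TxtEx** and under each **WSub** criterion.*

Proof. We reduce from universality of nondeterministic finite automata, which is PSPACE-complete [MS72]. Given such an automaton, write its runs as words over its set of transitions. Let $\flat$ be another new letter. For each input word $w$ and each $n\ge1$, put

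$$L_w=w\diamond^+,\qquad L_{w\diamond^n}=\{w\diamond^i\mid1\le i\le n\}\cup\{r\flat^n\mid r\text{ is an accepting run on }w\}.$$

Deterministic automata for this family can be built in polynomial time.

If every $w$ is accepted, no member contains another. The family is then in **ResAllWSubEx**, by taking the least consistent index [JK08, Theorem 23]. If $w$ is rejected, then $L_w$ is the union of a strictly increasing chain of members. The family is then not even in **TxtBc**, by Gold's argument [Gol67]. ∎

## 5 Minimal Extensions

A member is minimal for $S$ when $S$ avoids its complement and meets the complement of each smaller member. We use this combination to check computations that are written into the sublanguage. One construction gives both theorems of this section.

Let $V=\{0,1\}^*1$ and $V_0=V\cup\{\varepsilon\}$, where $\varepsilon$ is the empty word. Every word of $V$ has a unique form $s0^n1$ with $s\in V_0$.

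Let $\Lambda\subseteq V$ be $\Sigma^1_1$. Then $v\in\Lambda$ iff $(\exists g)(\forall n)R(v,g[n])$, for some recursive $R$. Take a nondeterministic one-tape Turing machine that guesses successive values of $g$ and enters a *marked* state after each successful check. Call a computation *recurring* if it enters this state infinitely often. Then $v\in\Lambda$ iff there is a recurring computation on $v$. The successor relation on configurations is automatic.

An *atom* is a triple $(v,i,C)$, where $v\in V$, $i\in N$ is in unary, and $C$ is a configuration. Its components are written in parallel as one word. It asserts that $C$ is the $i$-th configuration on input $v$. There is also a dummy atom $*$, of length zero.

A *point* is a pair $(u,a)$, where $u\in\{0,1\}^*$, $a$ is an atom, and $|a|\le|u|$. We call $u$ its *address*. Each address belongs to finitely many points. Let $X$ be the set of points. A set $S\subseteq X$ *shows* $a$ if it contains a point $(u,a)$. It *passes* $v\in V$ if $v$ is a prefix of one of its addresses.

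A *test* $p$ consists of a set $A_p\subseteq X$ and at most three sets $A_{p,j}\subseteq X$. We say that $S$ *triggers* $p$ if it avoids $A_p$ and meets each $A_{p,j}$. For each $v\in V$ we use the tests that are triggered exactly when $S$ passes $v$ and one of the following holds, with one test for each choice of the given parameters:

(i) for a given $i$, $S$ shows no atom of the form $(v,i,C)$;

(ii) for a given $i$, $S$ shows no atom $(v,i',C)$ with $i'\ge i$ and $C$ marked;

(iii) $S$ shows a given atom $(v,0,C)$, where $C$ is not the initial configuration on $v$;

(iv) $S$ shows given atoms $(v,i,C)$ and $(v,i+1,C')$, where $C'$ is not a successor of $C$.

Here $A_p$ consists of the points whose atoms must not be shown. One set $A_{p,j}$ expresses passing $v$, and there is one more for each atom that must be shown. We add an idle test $\iota$, with $A_\iota=A_{\iota,1}=\emptyset$, which is never triggered.

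The tests have two properties.

(F1) If $S$ passes some $v\notin\Lambda$, then $S$ triggers a test. Otherwise, choose for each $i$ a shown atom $(v,i,C)$, with $C$ marked whenever possible. These would form a recurring computation.

(F2) Suppose that, for every $v$ that $S$ passes, the atoms $(v,i,C)$ shown by $S$ are exactly those of one recurring computation on $v$. Then $S$ triggers no test.

Introduce new words $\langle p\rangle$ and $\langle p,j,s\rangle$, for $s\in V_0$, and call them *tags*. The family $\mathcal L_\Lambda$ consists of the languages

$$U_p=(X-A_p)\cup\{\langle p\rangle\}\cup\{\langle p,j,s\rangle\mid\text{all }j,s\},$$

$$B_{p,j,s}=\{(u,a)\in X-(A_p\cup A_{p,j})\mid u\text{ is a prefix of }s0^\omega\}\cup\{\langle p,j,s\rangle\}.$$

Tests, tags and indices are named by writing their parameters in parallel. By Lemma 3(a), the family is automatic, effectively in the Turing machine.

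The tags ensure that the only proper inclusions are $B_{p,j,s}\subset U_p$. So there is no chain of three languages, and every sublanguage has a minimal member above it. We also have:

(F3) If $S\subseteq X$ triggers $p$, then $U_p$ is minimal for $S$. The converse holds if all addresses in $S$ are prefixes of one sequence $s0^\omega$.

For the converse, note that if $S\subseteq U_p$ avoided some $A_{p,j}$, then $S\subseteq B_{p,j,s}$.

Our learners use two computable routines. Both output canonical grammars.

The *tag routine* applies once a tag has appeared. At most two members contain that tag, and they are nested. The routine outputs the smallest one that contains the data. It converges to a member minimal for $S$. In particular, $\mathcal L_\Lambda\in\mathbf{TxtEx}$.

The *search routine* outputs $U_p$ for the first $p$, among the first $n$ tests, that $F_n$ triggers. If there is none, it outputs $U_\iota$. For fixed $p$ and large $n$, $F_n$ triggers $p$ iff $S$ does. So if $S\subseteq X$ triggers some test, the routine converges to a member minimal for $S$.

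The next lemma supplies the lower bounds.

**Lemma 14** *Suppose a learner $\mathbf M$ **InfMWSubBc**-identifies $\mathcal L_\Lambda$, and $1^+\subseteq\Lambda$. Then there is a total function $g$, computable in $\mathbf M\oplus\emptyset''$, with the following property. For every $\ell$ there are $s\in V_0$ and $n$ with $|s|\ge\ell$, $n\le g(|s|)$ and $s0^n1\notin\Lambda$.*

Proof. Let $s\in V_0$. Let $\sigma$ be a sequence of distinct points whose addresses are prefixes of $s$. For each $s$ there are finitely many such $\sigma$. Consider the text

$$\sigma,\ (s0,*),\ (s00,*),\ \dots$$

Its content $S_{s,\sigma}$ is an infinite regular subset of $U_\iota$. So there is a least $n(s,\sigma)\ge1$ such that the conjecture after $(s0^{n(s,\sigma)},*)$ is contained in a member minimal for $S_{s,\sigma}$.

Minimality is decidable here, and $W_i\subseteq L_e$ is $\Pi^0_1$. Hence $n(s,\sigma)$ is computable in $\mathbf M\oplus\emptyset''$. Let $g(m)$ be its maximum over all $s$ of length $m$ and all $\sigma$.

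Suppose the stated property fails for $\ell$. Fix a recurring computation for each $v\in\Lambda$. Start with $s=1^\ell$ and empty $\sigma$, and repeat the following round.

1. Let $n=n(s,\sigma)$. Append $(s0,*),\dots,(s0^n,*)$ to $\sigma$.
2. Replace $s$ by $s0^n1$. By our assumption, all prefixes of the new $s$ that lie in $V$ lie in $\Lambda$.
3. Append all points $(s,a)$ in which $a$ is $*$ or an atom of the fixed computation on one of these prefixes.

Let $S$ be the content of the resulting text. It is an infinite subset of $U_\iota$. Its addresses run along a sequence with infinitely many ones, so no $B_{p,j,s}$ contains $S$. By (F2), $S$ triggers no test.

Consider a round that starts with $s$ and $\sigma$. The conjecture at the end of step 1 lies in a member $L$ that is minimal for $S_{s,\sigma}$. We claim that $S\not\subseteq L$. This is already known unless $L=U_p$ for some $p$.

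In that case $S_{s,\sigma}$ triggers $p$, by (F3). Every word passed by $S_{s,\sigma}$ is passed by $S$, and every atom shown by $S_{s,\sigma}$ is shown by $S$. So $S$ meets every $A_{p,j}$. Since $S$ does not trigger $p$, it meets $A_p$. This proves the claim.

Thus infinitely many conjectures fail to cover $S$, a contradiction. ∎

**Theorem 15** *For each of the eight **MWSub** criteria, it is $\Pi^1_1$-complete whether some machine identifies a given automatic family. Hardness holds for families that are in **TxtEx** and have no chain of three languages. It also holds when arbitrary learners are allowed.*

Proof. Success of a given machine on a given text is arithmetical. The problem has the form "there is a machine such that, for all texts, ...", and so is $\Pi^1_1$.

Let $J\subseteq N$ be $\Pi^1_1$-complete. Put $\Lambda_i=\emptyset$ if $i\in J$, and $\Lambda_i=V$ otherwise. These sets are $\Sigma^1_1$ uniformly in $i$. So automata for $\mathcal L_{\Lambda_i}$ can be computed from $i$.

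If $\Lambda_i=V$, then Lemma 14 excludes every **InfMWSubBc**-learner.

Suppose $\Lambda_i=\emptyset$. A machine uses the tag routine if a tag has appeared. Otherwise it uses the search routine if the data pass some $v$, which succeeds by (F1). In the remaining case all addresses lie in $0^*$, and it outputs $B_{\iota,1,\varepsilon}$. This machine **ResAllMWSubEx**-identifies the family. ∎

The bound on chains cannot be lowered. If no member contains another, the least consistent index gives a successful machine.

In Section 4, oracles never helped. The next result shows how strongly this fails for minimal extensions of infinite sublanguages.

**Theorem 16** *For every hyperarithmetic set $O$, there is an automatic family that some learner **ResInfMWSubEx**-identifies, but that no $O$-computable learner **InfMWSubBc**-identifies.*

Proof. Choose a hyperarithmetic function $f$ that eventually dominates every total function computable in $O\oplus\emptyset''$. Let

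$$\Lambda=\{s0^n1\mid s\in V_0,\ n\le f(|s|)\}.$$

This set is hyperarithmetic, hence $\Sigma^1_1$, and it contains $1^+$. By Lemma 14, no $O$-computable learner succeeds on $\mathcal L_\Lambda$.

A learner with access to $f$ follows the first applicable rule.

1. If a tag has appeared, use the tag routine.
2. If the data pass some $v\notin\Lambda$, use the search routine.
3. If two addresses are incomparable in the prefix order, output $U_\iota$.
4. If the longest address is $s0^n$, with $s\in V_0$ and $n>f(|s|)$, output $B_{\iota,1,s}$.
5. Otherwise output $U_\iota$.

Let $S$ be an infinite sublanguage. The conditions of rules 1–3 persist once they hold. If one of them ever holds, the first such rule gives a correct limit. For rule 2 this follows from (F1). For rule 3, no $B_{p,j,s}$ contains $S$, so $U_\iota$ is minimal for $S$.

Otherwise the addresses are prefixes, of unbounded length, of a single $\pi\in\{0,1\}^\omega$. All prefixes of $\pi$ that lie in $V$ belong to $\Lambda$.

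If $\pi=s0^\omega$ with $s\in V_0$, the learner converges to $B_{\iota,1,s}$, which is correct. If $\pi$ has infinitely many ones, rule 4 never applies, since the next one would end a prefix outside $\Lambda$. The learner then always outputs $U_\iota$, which is minimal for $S$. ∎

The restriction to infinite sublanguages is necessary in Theorem 16.

**Proposition 17** *If some learner **AllMWSubBc**-identifies an automatic family, then some machine **ResAllMWSubEx**-identifies it.*

Proof. We claim that every sublanguage $S$ is contained in a member that is minimal for some finite subset of $S$. Suppose not. List $S$, and before each new item insert pauses until the conjecture lies in a member minimal for the data so far. None of these conjectures covers $S$, a contradiction.

At step $n$, the machine examines the first $n$ pairs $(m,e)$. It takes the first pair, if any, such that $m\le n$, $L_e$ is minimal for $F_m$, and $F_n\subseteq L_e$. It outputs a canonical grammar for $L_e$. By the claim, it converges to a member that contains $S$ and is minimal for a subset of $S$. Such a member is minimal for $S$. ∎

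## 6 Dense Sublanguages

Jain and Kinber did not fix a notion of density. We use positive upper density. A subset $S$ of a nonempty language $L$ is *dense in* $L$ if

$$\limsup_{n\to\infty}\frac{|S\cap\Sigma^{\le n}|}{|L\cap\Sigma^{\le n}|}>0.$$

Define **DenseSubEx** and **DenseSubBc** as in Definition 1(a), considering only sets $S$ that are dense in some member.

**Theorem 18** *For automatic families, **DenseSubEx**- and **DenseSubBc**-learnability are undecidable, both for machines and for arbitrary learners.*

Proof. For a probabilistic finite automaton with rational transition probabilities, let $\Pr(w)$ be the probability that it accepts $w$. Its *value* is $\nu=\sup_w\Pr(w)$. It is undecidable whether $\nu=1$ [GO10].

Let $\Delta$ be an alphabet whose size is a common denominator of the probabilities and is at least two. There is a deterministic automaton on pairs such that $\Pr(w)$ is the fraction of words $x\in\Delta^{|w|}$ for which $(w,x)$ is accepted.

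For an index $e=w_1\diamond\cdots w_m\diamond$, let $L_e$ consist of the words $x_1\delta_1\cdots x_j\delta_j$ such that $1\le j\le m$ and, for each $i\le j$, we have $\delta_i\in\Delta$, $x_i\in\Delta^{|w_i|}$, and $(w_i,x_i)$ is accepted. These finite languages, together with $\Delta^*$, form an automatic family. At the length of the first $j$ blocks of $e$, the language $L_e$ contains the fraction $\Pr(w_1)\cdots\Pr(w_j)$ of all words over $\Delta$. It contains no words of other lengths.

Suppose $\nu=1$. Choose $w_1,w_2,\dots$ with $\prod_i\Pr(w_i)\ge1/2$. The corresponding languages $L_e$ form an increasing chain of nonempty finite members. Their union $S$ is dense in $\Delta^*$. A successful learner identifies each member of the chain. Present these members in turn, each until it is conjectured. This gives a text for $S$ with infinitely many finite conjectures. So no learner succeeds.

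Suppose $\nu<1$. A machine conjectures $F_n$ as long as some finite member $L_e$ contains $F_n$, and conjectures $\Delta^*$ afterwards. This succeeds on all subsets of the finite members.

If every finite part of $S$ lies in some finite member, then at the $j$-th smallest length occurring in $S$, the set $S$ contains at most the fraction $\nu^j$ of all words. Such an $S$ is not dense in $\Delta^*$. So on every dense subset of $\Delta^*$ the machine converges to $\Delta^*$, which is the only infinite member. ∎

## 7 Conclusion

On automatic families, the boundary of decidability separates **Sub** and **WSub** from **MWSub**. For the first two models, an algorithm either constructs a machine or establishes that no learner exists. For the third, the existence of a machine is $\Pi^1_1$-complete, and learning infinite sublanguages can require oracles beyond any fixed hyperarithmetic level.

The positive results depend on automaticity, and we make no corresponding claim for arbitrary indexed families. We have not determined the exact complexity of the problems in Theorems 10–12. We also leave open sublanguages of positive lower density, and families described by tree automata.
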